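\documentclass[reqno,centertags,12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\off}{\mathrm{off}}
\newcommand{\ax}{\mathrm{ax}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Anti-Hermitian perturbations of chiral random matrices]{Anti-Hermitian block perturbations of chiral random matrices: the limiting spectrum and the proportion of imaginary eigenvalues}
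\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Random matrices, chiral ensembles, free convolution, overdamped modes}

\begin{abstract}
We find the limiting eigenvalue distribution for block diagonal anti-Hermitian perturbations, of arbitrary rank, of chiral random matrices with blocks of proportional size. The proportion of eigenvalues lying exactly on the imaginary axis converges to the $L^1$ distance between the densities of two free convolutions. The other eigenvalues follow an explicit image of planar Lebesgue measure. The perturbing blocks are bounded and have limiting spectral distributions. The random entries are i.i.d.\ with finite fourth moment, and are either complex with independent real and imaginary parts, or real, in which case the perturbation is $i$ times a real symmetric matrix.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Consider an $m\times n$ random matrix $X$, and put $N=m+n$ and $Y=N^{-1/2}X$. Given Hermitian matrices $\Gamma_1$ and $\Gamma_2$ of sizes $m$ and $n$, we form
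\begin{equation}\label{eq:T}
T=\begin{pmatrix} i\Gamma_1 & Y\\ Y^* & i\Gamma_2\end{pmatrix}.
\end{equation}
For $\Gamma_1=\Gamma_2=0$ and Gaussian $X$ this is the chiral Gaussian orthogonal or unitary ensemble. Conjugation by $\diag(I_m,-I_n)$ turns $T$ into $-T^*$, so the spectrum is symmetric about the imaginary axis. We denote by $L_N$ the number of eigenvalues on that axis, and by $\nu_N=N^{-1}\sum_j\delta_{z_j}$ the empirical eigenvalue measure. Eigenvalues are counted with algebraic multiplicity.

Alpan and Kozhan~\cite{AK} computed the joint eigenvalue distribution of~\eqref{eq:T} when $X$ is Gaussian, $\Gamma_2=0$, and $\Gamma_1$ has rank one. It lives on a union of strata indexed by $L_N$. This number has a mechanical meaning. For $\Gamma_2=0$, the nonzero eigenvalues of $T$ are the nonzero frequencies $z$ of the solutions $e^{izt}q_0$ of the damped system
\begin{equation}\label{eq:osc}
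\ddot q+\Gamma_1\dot q+YY^*q=0,
\end{equation}
and the purely imaginary ones are its overdamped modes. Here we determine the limits of $L_N/N$ and of $\nu_N$ with no restriction on the rank, under the following standing assumptions.

\begin{enumerate}
\item[(A1)] The entries of $X$ are independent copies of a fixed random variable $\xi$ with $\bbE\xi=0$, $\bbE|\xi|^2=1$, $\bbE|\xi|^4<\infty$. Either $\xi$ is real (the \emph{real case}), or $\Re\xi$ and $\Im\xi$ are independent and non-constant (the \emph{complex case}).
\item[(A2)] $N\to\infty$, $m/N\to c_1>0$, and $n/N\to c_2>0$.
\item[(A3)] $\Gamma_1,\Gamma_2$ are deterministic, have uniformly bounded norms, and are real in the real case. The measure $\kappa_k^N$ that gives mass $1/N$ to each eigenvalue of $\Gamma_k$ converges weakly to a measure $\kappa_k$, necessarily of mass $c_k$.
\end{enumerate}

The answer involves two Hermitian matrices that do not appear in~\eqref{eq:T}. Let $W_k$ be a Wigner matrix of the same size as $\Gamma_k$, with entries of variance $1/N$. Let $f_k$ be the limiting eigenvalue density of $\Gamma_k+W_k$, normalized to have mass $c_k$. Our main result, Theorem~\ref{th:main}, says that in probability
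\begin{equation}\label{eq:tau}
\frac{L_N}{N}\longrightarrow \tau:=\int_\bbR|f_1(E)-f_2(E)|\,dE .
\end{equation}
It also says that the eigenvalues off the axis are asymptotically distributed as the image of the measure $\frac1{2\pi}dx\,dE$ on the region
\begin{equation}\label{eq:region}
\calR=\bigl\{(x,E):\ \pi|f_1(E)-f_2(E)|<|x|<\pi\bigl(f_1(E)+f_2(E)\bigr)\bigr\}
\end{equation}
under the map
\[
(x,E)\mapsto x+i\Bigl(E-\mathrm{p.v.}\!\int\frac{f_1(t)+f_2(t)}{E-t}\,dt\Bigr),
\]
and it identifies the distribution along the axis. In Theorem~\ref{th:channels} we evaluate~\eqref{eq:tau} in closed form when $m=n$, $\Gamma_2=0$, and $\Gamma_1$ is a positive multiple of a projection of rank proportional to $n$. Above an explicit critical coupling there are asymptotically two overdamped modes per unit of rank.

Weak convergence of $\nu_N$ cannot distinguish eigenvalues on the axis from eigenvalues near it, so~\eqref{eq:tau} needs a separate argument. We prove two lower bounds that add up to one. After some preparation (Sections~\ref{s:free}--\ref{s:small}), we solve the Dyson equation explicitly over $\calR$ and find mass at least $1-\tau$ off the axis (Section~\ref{s:potential}). We then compute the inertia of a Hermitian pencil at the points where the graphs of $f_1$ and $f_2$ meet, and find at least $(\tau-o(1))N$ eigenvalues on the axis (Section~\ref{s:inertia}). Both bounds are therefore sharp.

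Anti-Hermitian perturbations of Hermitian random matrices model resonances in chaotic scattering; see the survey~\cite{FS}. In the non-chiral setting, perturbations of rank proportional to the dimension were studied in~\cite{HILSS} and, with a quaternionic formalism, in~\cite{JN}. The closest rigorous work is that of Hall and Ho~\cite{HH}, who computed the Brown measure of a self-adjoint element plus an imaginary multiple of a free semicircular element. The parametrization by Biane's subordination function~\cite{Bia}, and a density that is constant along lines, are both already present there. Apart from the scalar case their measure is absolutely continuous, so it has no counterpart of~\eqref{eq:tau}.

The matrix $-iT$ is self-adjoint for an indefinite inner product. Random matrices of this kind with one negative square were treated in~\cite{Woj}. Feinberg and Riser~\cite{FR} studied the product of a GUE matrix and an indefinite metric by planar diagrams, and predicted a positive proportion of real eigenvalues coexisting with two-dimensional blobs. Their model with metric $\diag(I_m,-I_n)$ is a special case of~\eqref{eq:T}, in which $\tau$ equals the value $|c_1-c_2|$ forced by the signature. Counting real eigenvalues through changes of inertia is classical~\cite{GLR}, and is also used for Wilson Dirac operators~\cite{ADSV}. To our knowledge, the formulas~\eqref{eq:tau} and~\eqref{eq:region} for general $\Gamma_k$ are new even for Gaussian $X$.

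Throughout, $C$ and $c$ are positive constants independent of $N$, and $N$ is large. We write $k'=3-k$ for $k=1,2$, and $\Im B=(B-B^*)/2i$ for a matrix $B$. Since $\|Y\|\to\sqrt{c_1}+\sqrt{c_2}$ in probability~\cite[Ch.~5]{BS}, the event $\|Y\|\le2$ has probability tending to one.

\section{Free convolutions}\label{s:free}

Let $\sigma_k$ be $c_k$ times the free convolution of $\kappa_k/c_k$ with the semicircle law of variance $c_k$. This is the measure $f_k(E)\,dE$ of the introduction. Put
\[
g_k(\omega)=\int\frac{d\kappa_k(\gamma)}{\omega-\gamma},\qquad
J_k(\omega)=\int\frac{d\kappa_k(\gamma)}{|\omega-\gamma|^2},
\]
and $\Lambda_k=\{\omega:\Im\omega\ge0,\ J_k(\omega)\le1\}$.

We use the following results of Biane~\cite{Bia}, which hold for any mass $c_k>0$. The map $\omega\mapsto\omega+g_k(\omega)$ is a homeomorphism of $\Lambda_k$ onto the closed upper half-plane. Its inverse $\omega_k$ is holomorphic in the open half-plane, where
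\[
\int\frac{d\sigma_k(t)}{\zeta-t}=g_k(\omega_k(\zeta)).
\]
For real $E$ write
\[
\omega_k(E)=u_k+iv_k,\qquad a_k=E-u_k,\qquad\text{so that}\qquad g_k(\omega_k(E))=a_k-iv_k .
\]
Then $\sigma_k$ has the continuous, compactly supported density $f_k=v_k/\pi$. Where $v_k>0$, the function $\omega_k$ is real-analytic and $J_k(\omega_k(E))=1$.

Define
\[
h(E)=u_1+u_2-E=E-a_1-a_2,\qquad V_k(E)=\int\log|E-t|\,d\sigma_k(t),
\]
and note that $V_k'=a_k$. Let $\nu_\off$ be the image of $\frac1{2\pi}dx\,dE$ on $\calR$ under $(x,E)\mapsto x+ih(E)$. This measure does not charge $i\bbR$, and its mass is
\begin{equation}\label{eq:mass}
\nu_\off(\bbC)=\int\bigl(f_1+f_2-|f_1-f_2|\bigr)\,dE=1-\tau .
\end{equation}
Logarithms of points in the closed upper half-plane are taken with imaginary part in $[0,\pi]$.

\begin{lemma}\label{l:free}
\begin{enumerate}[$(i)$]
\item The function $h$ is nondecreasing. Unless $\kappa_1$ and $\kappa_2$ are both point masses, $h'>0$ on the open set $\{v_1v_2>0\}$.
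\item The function $\omega\mapsto\int\log(\omega-\gamma)\,d\kappa_k(\gamma)$ is finite and continuous on $\Lambda_k$. For every real $E$,
\begin{equation}\label{eq:freelog}
\int\log(\omega_k(E)-\gamma)\,d\kappa_k(\gamma)+\tfrac12(a_k-iv_k)^2=V_k(E)+i\pi\sigma_k((E,\infty)).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Let $E\ne\tilde E$, $\omega=\omega_k(E)$, and $\tilde\omega=\omega_k(\tilde E)$. Then
\[
\frac{\omega-\tilde\omega}{E-\tilde E}=\frac1{1-w},\qquad w=\int\frac{d\kappa_k(\gamma)}{(\omega-\gamma)(\tilde\omega-\gamma)} .
\]
By Cauchy--Schwarz $|w|\le1$, so $\Re\frac1{1-w}\ge\frac12$. Hence each $u_k-E/2$ is nondecreasing, and so is their sum $h$. If $v_k>0$, then $u_k'=\Re\frac1{1-w}$ with $w=\int(\omega-\gamma)^{-2}d\kappa_k$. Distinct values of $\gamma$ give distinct arguments of $(\omega-\gamma)^{-2}$. Therefore $|w|<1$ and $u_k'>\frac12$ unless $\kappa_k$ is a point mass.

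$(ii)$ The bound $J_k\le1$ shows that $\kappa_k$ has no atom in $\Lambda_k$ and that the integrands are locally uniformly integrable. This gives continuity. For $\Im\zeta>0$, the functions
\[
\int\log(\omega_k(\zeta)-\gamma)\,d\kappa_k(\gamma)+\tfrac12g_k(\omega_k(\zeta))^2\qquad\text{and}\qquad\int\log(\zeta-t)\,d\sigma_k(t)
\]
have the same derivative $g_k(\omega_k(\zeta))$, and both are $c_k\log\zeta+o(1)$ at infinity. So they coincide, and we let $\zeta\to E$.
\end{proof}

\section{Hermitian matrix models}\label{s:models}

\subsection{Two linearizations}\label{ss:lin}
Let $d\in\{1,2\}$, and let $S,\Theta_1,\Theta_2$ be Hermitian $d\times d$ matrices of norm one. For a pair $Z=(Z_1,Z_2)$ of $d\times d$ matrices, put
\[
\calL(Z)=\begin{pmatrix}Z_1\otimes I_m-\Theta_1\otimes\Gamma_1&-S\otimes Y\\-S\otimes Y^*&Z_2\otimes I_n-\Theta_2\otimes\Gamma_2\end{pmatrix}.
\]
We need two instances.

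\emph{Model I.} Take $d=2$ and
\[
S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Theta_1=\Theta_2=\Theta=\begin{pmatrix}0&i\\-i&0\end{pmatrix}.
\]
Then $S^2=\Theta^2=1$ and $S\Theta=-\Theta S$. If $z=x+iy$ and $Z_1=Z_2=xS+y\Theta$, a permutation of the basis turns $\calL(Z)$ into
\begin{equation}\label{eq:herm}
\mathcal H_z=\begin{pmatrix}0&z-T\\(z-T)^*&0\end{pmatrix}.
\end{equation}

\emph{Model II.} Take $d=1$, $S=\Theta_1=1$, and $\Theta_2=-1$. For real $y$,
\begin{equation}\label{eq:pencil}
A(y):=\calL(y,-y)=\diag(I_m,iI_n)\,(T-iy)\,\diag(iI_m,-I_n)
\end{equation}
is Hermitian. It is singular exactly when $iy$ is an eigenvalue of $T$.

\subsection{The Dyson equation}
Regard $\calL(Z)$ as an $N\times N$ array of $d\times d$ blocks. Let $\mathcal I_1$ consist of the first $m$ indices and $\mathcal I_2$ of the last $n$. If $\Im Z_k\ge\eta>0$, then $R=\calL(Z)^{-1}$ has norm at most $1/\eta$, and we set
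\[
G_k^N=\frac1N\sum_{j\in\mathcal I_k}R_{jj},\qquad \Psi_N(Z)=\frac1N\Tr\log\calL(Z).
\]
Note that $\Im G_k^N\le0$. The next proposition is of a standard type. The expansion in its proof is that of~\cite{KKP}, and the uniqueness argument is that of~\cite{HRS}.

\begin{proposition}\label{p:dyson}
Let $\Im Z_1,\Im Z_2\ge\eta$, where $0<\eta\le1$.
\begin{enumerate}[$(i)$]
\item Uniformly in $Z$ and $\eta$,
\begin{equation}\label{eq:approx}
\bbE G_k^N=\int\bigl(Z_k-S(\bbE G_{k'}^N)S-\gamma\Theta_k\bigr)^{-1}d\kappa_k^N(\gamma)+O(N^{-1/2}\eta^{-4}).
\end{equation}
\item The system
\begin{equation}\label{eq:dyson}
G_k=\int(\Omega_k-\gamma\Theta_k)^{-1}d\kappa_k(\gamma),\qquad\Omega_k=Z_k-SG_{k'}S\qquad(k=1,2)
\end{equation}
has a unique solution with $\Im G_k\le0$. For fixed $Z$ we have, in probability, $G_k^N\to G_k$ and
\begin{equation}\label{eq:Psi}
\Psi_N(Z)\to\Psi(Z):=\sum_{k=1}^2\int\Tr\log(\Omega_k-\gamma\Theta_k)\,d\kappa_k(\gamma)+\Tr(G_1SG_2S).
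\end{equation}
The function $\Psi$ is holomorphic, and $d\Psi=\Tr(G_1\,dZ_1+G_2\,dZ_2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ Resampling one row of $X$ changes $R$ by a matrix of rank at most $2d$ and norm at most $2/\eta$. It thus changes $G_k^N$ by $O(1/N\eta)$, and the Efron--Stein inequality gives
\begin{equation}\label{eq:conc}
\bbE\|G_k^N-\bbE G_k^N\|\le CN^{-1/2}\eta^{-1}.
\end{equation}

Write $\calL=\mathcal D-\mathcal W$, where $\mathcal D$ is deterministic and, with $E_{ij}$ the matrix units,
\[
\mathcal W=N^{-1/2}\sum_{i\in\mathcal I_1,\,j\in\mathcal I_2}\bigl(X_{ij}\,S\otimes E_{ij}+\overline{X_{ij}}\,S\otimes E_{ji}\bigr).
\]
Let $B$ be a deterministic matrix. We expand $N^{-1}\bbE\Tr(B\mathcal WR)$ in each entry of $X$, using the following consequence of Taylor's formula and its complex conjugate:
\[
\bbE[\xi\varphi(\xi)]=\bbE[\bar\partial\varphi(\xi)]+\bbE[\xi^2]\,\bbE[\partial\varphi(\xi)]+O(\sup|\nabla^2\varphi|).
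\]
The second derivatives of $\Tr(B(S\otimes E_{ij})R)$ in $X_{ij}$ are $O(\|B\|N^{-1}\eta^{-3})$, so the remainders add up to $O(\|B\|N^{-1/2}\eta^{-3})$. The terms containing $\bbE[\xi^2]$ or its conjugate add up to at most
\[
CN^{-2}\,\bbE\|R\|_{HS}\|RB\|_{HS}=O(\|B\|N^{-1}\eta^{-2}).
\]
The other terms add up to $N^{-1}\bbE\Tr(B\Sigma R)$, where $\Sigma=\diag(SG_2^NS\otimes I_m,\,SG_1^NS\otimes I_n)$. By~\eqref{eq:conc} we may replace $\Sigma$ by $\bbE\Sigma$. Since $\mathcal DR=1+\mathcal WR$, we obtain
\[
N^{-1}\bbE\Tr\bigl(B(\mathcal D-\bbE\Sigma)R\bigr)=N^{-1}\Tr B+O(\|B\|N^{-1/2}\eta^{-3}).
\]
Now $\Im(\mathcal D-\bbE\Sigma)\ge\eta$. Take $B=B_0(\mathcal D-\bbE\Sigma)^{-1}$, where $B_0$ is a $d\times d$ matrix unit tensored with the projection onto $\mathcal I_k$. This gives~\eqref{eq:approx}.

$(ii)$ Any solution with $\Im G_k\le 0$ lies in the bounded domain $\{\Im G_k<0,\ \|G_k\|<2/\eta\}$. The right-hand side of~\eqref{eq:dyson} maps this domain holomorphically into $\{\Im G_k\le-c,\ \|G_k\|\le1/\eta\}$ for some $c=c(Z)>0$. By the Earle--Hamilton theorem~\cite{EH}, a holomorphic self-map of a bounded domain whose image stays a positive distance from the boundary has exactly one fixed point.

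By $(i)$, every limit point of $(\bbE G_1^N,\bbE G_2^N)$ solves~\eqref{eq:dyson}. Together with~\eqref{eq:conc} this gives $G_k^N\to G_k$. As a locally bounded limit of holomorphic functions, $G_k$ is holomorphic in $Z$. When $\Psi$ is differentiated, the terms containing $dG_k$ cancel, which leaves the stated formula for $d\Psi$.

The same formula, with $G_k^N$, holds for $d\Psi_N$. Hence
\[
\Psi_N(Z+it)-\Psi_N(Z)\to\Psi(Z+it)-\Psi(Z)
\]
in probability for each $t>0$, where $Z+it=(Z_1+it,Z_2+it)$. If $\|Y\|\le2$, both $\Psi_N(Z+it)$ and $\Psi(Z+it)$ are $d\log(it)+O(1/t)$ as $t\to\infty$, uniformly in $N$. This proves~\eqref{eq:Psi}.
\end{proof}

In particular, the Stieltjes transforms of the empirical spectral distributions of $\mathcal H_z$ and $A(y)$ converge. So these distributions converge weakly in probability to deterministic probability measures, which we call $\lambda_z$ and $\varrho_y$. They depend on the model only through $\kappa_1$ and $\kappa_2$.

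\section{Small singular values}\label{s:small}

In this section $z=x+iy$ is fixed with $x\ne0$, and constants may depend on $z$. Let $\mathcal N(\eta)$ be the number of singular values of $z-T$ in $[0,\eta]$.

\begin{proposition}\label{p:wegner}
For $N^{-1/11}\le\eta\le1$ we have $\bbE\,\mathcal N(\eta)\le CN\eta$.
\end{proposition}

\begin{proof}
Use Model I with $Z_k=i\eta+xS+y\Theta$, and put $M=z-T$. The diagonal blocks of $(\mathcal H_z+i\eta)^{-1}$ are $-i\eta(MM^*+\eta^2)^{-1}$ and $-i\eta(M^*M+\eta^2)^{-1}$. Its off-diagonal blocks are adjoint to each other. Therefore
\[
\bbE G_k^N=\begin{pmatrix}-i\alpha_k&w_k\\\bar w_k&-i\beta_k\end{pmatrix},\qquad
\alpha_1+\alpha_2=\beta_1+\beta_2\ge\frac{\bbE\,\mathcal N(\eta)}{2N\eta},
\]
with $\alpha_k,\beta_k>0$. The error in~\eqref{eq:approx} is $o(\eta)$ in our range of $\eta$. Up to such errors,
\[
\alpha_k=j_k(\eta+\alpha_{k'}),\qquad\beta_k=j_k(\eta+\beta_{k'}),\qquad\Re w_k=j_k(x-\Re w_{k'}),
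\]
where
\[
j_k=\int\frac{d\kappa_k^N(\gamma)}{(\eta+\alpha_{k'})(\eta+\beta_{k'})+|z-i\gamma-\bar w_{k'}|^2}.
\]
Subtracting the first two equations gives $(1+j_k)(\alpha_k-\beta_k)=o(\eta)$. Hence $\eta+\beta_k\ge\frac12(\eta+\alpha_k)$.

Put $P_k=\Re w_k+i\alpha_k$. Then $j_k\le2|x+i\eta-\bar P_{k'}|^{-2}$ and $P_k=j_k(x+i\eta-\bar P_{k'})+o(1)$. So for large $N$,
\begin{equation}\label{eq:P}
|P_k|\le\frac2{|x+i\eta-\bar P_{k'}|}+\frac{|x|}4,\qquad k=1,2 .
\end{equation}
If $|P_{k'}|\le|x|/2$, this bounds $P_k$. Otherwise,~\eqref{eq:P} for the index $k'$ gives $|x+i\eta-\bar P_k|\le8/|x|$, which again bounds $P_k$. Thus $\alpha_1+\alpha_2\le C$.
\end{proof}

\begin{proposition}\label{p:least}
For all but countably many $z\notin i\bbR$, we have $\bbP(\mathcal N(N^{-4})>0)\to0$.
\end{proposition}

For complex entries and one scalar diagonal block, a polynomial bound of this type is due to Bose and Hachem~\cite{BH}. We also need real entries and two general blocks, so we give a proof. It uses compressible vectors as in~\cite{RV,Ver} and decoupling as in~\cite{CTV,Ver}.

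Given $\delta,\rho>0$, call a matrix \emph{spread} if each of its rows and columns $u$ has at least $\delta N$ entries of modulus at least $\rho N^{-1/2}\|u\|$.

\begin{lemma}\label{l:spread}
Let $B_1,B_2$ be deterministic square matrices of sizes $m,n$ with $\|B_1\|,\|B_2\|,\|B_2^{-1}\|\le C_0$, and let $K=B_1-YB_2^{-1}Y^*$. There are $\delta,\rho,c>0$, depending only on $C_0$, $c_1$ and $\xi$, for which the following holds with probability at least $1-e^{-cN}$: if $\|Y\|\le2$ and $K$ is invertible, then $K^{-1}$ is spread.
\end{lemma}

\begin{proof}
Let $\xi_j$ be independent copies of $\xi$. Symmetrization and the Paley--Zygmund inequality give $\bbP(|\sum_j\xi_jv_j-w|\ge c)\ge c$ for all unit vectors $v$ and all $w\in\bbC$. So, by Chernoff's bound, if $Y_0$ consists of at least half of the rows of $Y$ or of $Y^*$, then
\begin{equation}\label{eq:tensor}
\bbP\bigl(\|Y_0v-w\|\le c\|v\|\bigr)\le e^{-cN}\qquad\text{for all vectors $v\ne0$ and $w$}.
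\end{equation}

Let $\delta<c_1/4$. Fix $J\subset\mathcal I_1$ with $|J|=\lceil\delta N\rceil$, an index $i\in\mathcal I_1$, and a vector $u_0$ supported in $J$ with $\|u_0\|\ge\frac12$. The vector $v=B_2^{-1}Y^*u_0$ depends only on the rows of $Y$ in $J$. By~\eqref{eq:tensor}, $\|v\|\ge c$ with probability at least $1-e^{-cN}$. Condition on these rows, and apply~\eqref{eq:tensor} to the rows outside $J\cup\{i\}$. With $\Pi_i$ the projection that deletes coordinate $i$, we get
\begin{equation}\label{eq:fixedvec}
\bbP\bigl(\|\Pi_iKu_0\|\le c_0\bigr)\le e^{-c_0N},
\end{equation}
where $c_0>0$ does not depend on $\delta$.

Put $\rho=\min(\frac14,\frac{c_0}{20C_0})$. For each $J$ choose a $\rho$-net of the unit ball of $\bbC^J$ with at most $(3/\rho)^{2|J|}$ points. If $\delta$ is small, there are at most $e^{c_0N/2}$ triples $(J,i,u_0)$ with $u_0$ in the net. So with probability at least $1-e^{-c_0N/2}$, we have $\|\Pi_iKu_0\|>c_0$ for all such triples with $\|u_0\|\ge\frac12$.

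A unit vector $u$ with fewer than $\delta N$ entries of modulus at least $\rho N^{-1/2}$ lies within $2\rho$ of one of these $u_0$. If $\|Y\|\le2$, then $\|K\|\le5C_0$, and hence $\Pi_iKu\ne0$ for every $i$. Such a $u$ cannot be a multiple of a column of $K^{-1}$. The rows are handled by applying the same argument to $K^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:least}]
After discarding countably many $z$, we may assume that $T-z$ and all its principal submatrices are almost surely invertible for every $N$. Put $G=(T-z)^{-1}$ and $B_k=i\Gamma_k-z$. The Hermitian part of $B_k$ is $-x$. So $B_k$ and its principal submatrices have inverses of norm at most $1/|x|$.

Choose $\theta>0$ such that $\sup_a\bbP(|\zeta-a|\le\theta)\le1-\theta$ for $\zeta=\Re\xi$ and, in the complex case, for $\zeta=\Im\xi$. The difference of two independent copies of $\zeta$ has the same property. If $\zeta_1,\dots,\zeta_p$ are independent real variables with this property and $b_1,\dots,b_p\in\bbC$ satisfy $|b_i|\ge s$, then
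\begin{equation}\label{eq:KR}
\sup_{w\in\bbC}\bbP\Bigl(\Bigl|\sum_i b_i\zeta_i-w\Bigr|\le\frac{\theta s}2\Bigr)\le Cp^{-1/2}.
\end{equation}
This is the Kolmogorov--Rogozin inequality~\cite{Rog}, applied to the real or the imaginary part of the sum.

\emph{Step 1: one column of $G$.} Fix $j\in\mathcal I_2$ and let $\mathbf x$ be the corresponding column of $X$. Let $Y'$, $B_2'$ and $M'$ be obtained from $Y$, $B_2$ and $T-z$ by deleting the index $j$. The upper left block of $M'^{-1}$ is
\[
R=\bigl(B_1-Y'B_2'^{-1}Y'^*\bigr)^{-1}.
\]
If $\|Y\|\le2$, then $\|R\|\ge c$, and the block inversion formula gives $\|M'^{-1}\|\le C\|R\|$. The same formula applied at the index $j$ then gives
\begin{equation}\label{eq:column}
\|Ge_j\|\le C\|R\|\,|G_{jj}|,\qquad -\frac N{G_{jj}}=Q(\mathbf x):=\mathbf x^*R\mathbf x+\ell(\mathbf x).
\end{equation}
Here $\ell$ is affine in $(\Re\mathbf x,\Im\mathbf x)$, with coefficients that depend only on $Y'$.

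Condition on $Y'$, and suppose that $R$ is spread. Some column of $R$ has norm at least $N^{-1/2}\|R\|$, so at least $\delta N$ rows have norm at least $\rho\|R\|/N$. Each of these rows has at least $\delta N$ entries of modulus at least
\[
t=\rho^2N^{-3/2}\|R\| .
\]
Splitting $\mathcal I_1$ at random shows that there is a partition $\mathcal I_1=I\cup I^c$ in which at least $\delta N/5$ rows $i\in I$ each have at least $\delta N/5$ such entries in the columns $I^c$. Call these rows good.

\emph{Step 2: decoupling.} Obtain $\mathbf x'$ from $\mathbf x$ by resampling the coordinates in $I^c$, and put $\mathbf w=\mathbf x-\mathbf x'$. By Cauchy--Schwarz,
\begin{equation}\label{eq:decouple}
\bbP\bigl(|Q(\mathbf x)|\le\theta^2t/8\bigr)^2\le\bbP\bigl(|Q(\mathbf x)-Q(\mathbf x')|\le\theta^2t/4\bigr).
\end{equation}
Put $\alpha_i=(R\mathbf w)_i$ and $\beta_i=(\mathbf w^*R)_i$. Up to terms independent of $(\mathbf x_i)_{i\in I}$, the difference $Q(\mathbf x)-Q(\mathbf x')$ equals
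\begin{equation}\label{eq:linear}
\sum_{i\in I}\bigl(\alpha_i\overline{\mathbf x_i}+\beta_i\mathbf x_i\bigr).
\end{equation}
By~\eqref{eq:KR}, $\bbP(|\alpha_i|\le\theta t/2)\le CN^{-1/2}$ for each good $i$. By Markov's inequality, with probability at least $1-CN^{-1/2}$ we have $|\alpha_i|>\theta t/2$ for at least half of the good $i$.

The coefficients of $\Re\mathbf x_i$ and $\Im\mathbf x_i$ in~\eqref{eq:linear} have moduli $|\alpha_i+\beta_i|$ and $|\alpha_i-\beta_i|$. One of them is at least $|\alpha_i|$. In the real case $R^{\mathsf T}=R$, so $\beta_i=\alpha_i$ and the coefficient of $\mathbf x_i$ is $2\alpha_i$. In both cases a second application of~\eqref{eq:KR} bounds the right-hand side of~\eqref{eq:decouple} by $CN^{-1/2}$. With~\eqref{eq:column} and Lemma~\ref{l:spread}, this yields
\begin{equation}\label{eq:onecol}
\bbP\bigl(\|Y\|\le2,\ \|Ge_j\|>CN^{5/2}\bigr)\le CN^{-1/4}\qquad(j\in\mathcal I_2).
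\end{equation}

\emph{Step 3: the norm of $G$.} By~\eqref{eq:onecol} and Markov's inequality, with probability tending to one, fewer than $\delta N$ indices $j\in\mathcal I_2$ have $\|Ge_j\|>CN^{5/2}$. The lower right block of $G$ is $\widetilde R=(B_2-Y^*B_1^{-1}Y)^{-1}$. It is spread with probability tending to one, by Lemma~\ref{l:spread} with the blocks interchanged (we use the smaller $\delta$ and $\rho$ of the two applications). Some row of $\widetilde R$ then has $\delta N$ entries of modulus at least $\rho\|\widetilde R\|/N$. One of them lies in a column of norm at most $CN^{5/2}$. Hence $\|\widetilde R\|\le CN^{7/2}$, and block inversion gives $\|G\|\le CN^{7/2}<N^4$.
\end{proof}

\section{Logarithmic potentials}\label{s:potential}

For $z\notin i\bbR$, Proposition~\ref{p:wegner} gives $\lambda_z([-\eta,\eta])\le C\eta$. Therefore
\[
U(z)=\int\log|t|\,d\lambda_z(t)
\]
is finite. Put $U_N(z)=N^{-1}\log|\det(z-T)|$. The next statement follows by Girko's Hermitization method; see~\cite{BC}.

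\begin{proposition}\label{p:conv}
The measures $\nu_N$ converge weakly in probability to the probability measure $\nu=\frac1{2\pi}\Delta U$, which depends only on $\kappa_1$ and $\kappa_2$.
\end{proposition}

\begin{proof}
Let $z$ be as in Proposition~\ref{p:least}, and let $s_j$ be the singular values of $z-T$. For $0<\delta<1$,
\[
U_N(z)=\frac1N\sum_j\log\max(s_j,\delta)-\int_0^\delta\frac{\mathcal N(\eta)}{N\eta}\,d\eta .
\]
The first term converges in probability to $\int\log\max(|t|,\delta)\,d\lambda_z(t)$. With probability tending to one, the second integrand vanishes on $[0,N^{-4}]$. By Proposition~\ref{p:wegner}, the rest of that integral has expectation at most $CN^{-1/11}\log N+C\delta$. Thus $U_N(z)\to U(z)$ in probability for almost every $z$.

When $\|Y\|\le2$, the measures $\nu_N$ are supported in a fixed disc, so the $U_N$ are bounded in $L^2_{\rm loc}(\bbC)$. Hence $U_N\to U$ in $L^1_{\rm loc}(\bbC)$ in probability. It remains to use $\nu_N=\frac1{2\pi}\Delta U_N$.
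\end{proof}

\begin{proposition}\label{p:off}
We have $\nu\ge\nu_\off$.
\end{proposition}

\begin{proof}
Suppose first that $\kappa_1$ and $\kappa_2$ are not both point masses. On $\calR$ we have $v_1v_2>0$. So by Lemma~\ref{l:free}$(i)$, the map $(x,E)\mapsto x+ih(E)$ is a diffeomorphism of $\calR$ onto an open subset of $\bbC\setminus i\bbR$. We compute $U$ on that set.

Fix $(x,E)\in\calR$ and put $z=x+ih(E)$. By~\eqref{eq:region}, the numbers $|x|,v_1,v_2$ are the sides of a nondegenerate triangle. Let $b>0$ be its height over the side $|x|$. Then there are real $p_1,p_2$ with
\begin{equation}\label{eq:triangle}
p_1+p_2=x,\qquad p_k^2+b^2=v_k^2 .
\end{equation}
We prescribe $\Omega_k$ in the Dyson equation of Model I and read off $Z_k$. For $\delta\ge0$ let
\[
\Omega_k^\delta=i(b+\delta)+p_kS+u_k\Theta,\qquad\omega_k^\delta=u_k+i\sqrt{p_k^2+(b+\delta)^2},
\]
and $J_k^\delta=J_k(\omega_k^\delta)$. For real $b,p,u$ the inverse of $ib+pS+u\Theta$ is $(-ib+pS+u\Theta)/(b^2+p^2+u^2)$. So~\eqref{eq:dyson} holds with
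\begin{align*}
G_k^\delta&=J_k^\delta\bigl(-i(b+\delta)+p_kS\bigr)+\Re g_k(\omega_k^\delta)\,\Theta,\\
Z_k^\delta&=i(b+\delta)(1-J_{k'}^\delta)+(p_k+J_{k'}^\delta p_{k'})S+\bigl(u_k-\Re g_{k'}(\omega_{k'}^\delta)\bigr)\Theta .
\end{align*}
At $\delta=0$ we have $\omega_k^0=\omega_k(E)$ and $J_k^0=1$, so that $Z_1^0=Z_2^0=xS+h(E)\Theta$. All these quantities are smooth in $\delta$, and $\partial_\delta J_k^\delta<0$ because $b>0$. Consequently, for small $\delta>0$,
\[
\calL(Z^\delta)=\mathcal H_z+P,\qquad\|P\|\le C\delta,\qquad\Im P\ge c\delta .
\]

Let $P_s=(1-s)i\delta+sP$ for $0\le s\le1$. Then $\|(\mathcal H_z+P_s)^{-1}\|\le C/\delta$. By the resolvent identity, the trace norm of $(\mathcal H_z+P_s)^{-1}$ is at most $C$ times that of $(\mathcal H_z+i\delta)^{-1}$. We integrate $\frac d{ds}\log\det(\mathcal H_z+P_s)$, divide by $2N$, and let $N\to\infty$. This gives
\[
\Bigl|\tfrac12\Re\Psi(Z^\delta)-\int\log|t+i\delta|\,d\lambda_z(t)\Bigr|\le C\int\frac{\delta}{|t+i\delta|}\,d\lambda_z(t).
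\]
As $\lambda_z(\{0\})=0$, it follows that $U(z)=\frac12\lim_{\delta\downarrow0}\Re\Psi(Z^\delta)$.

We have $|\det(\Omega_k^0-\gamma\Theta)|=|\omega_k(E)-\gamma|^2$ and $G_k^0=-ib+p_kS+a_k\Theta$. So~\eqref{eq:Psi} gives
\[
U(z)=\sum_{k=1}^2\int\log|\omega_k(E)-\gamma|\,d\kappa_k(\gamma)+p_1p_2-b^2-a_1a_2 .
\]
By~\eqref{eq:triangle}, $p_1p_2-b^2=\frac12(x^2-v_1^2-v_2^2)$. Using the real part of~\eqref{eq:freelog} and $a_1+a_2=E-h(E)$, we arrive at
\[
U(x+iy)=V_1(E)+V_2(E)+\tfrac12x^2-\tfrac12(E-y)^2,\qquad y=h(E).
\]
Since $V_1'+V_2'=E-y$, we get $\partial_yU=E-y$ and $\partial_xU=x$. Thus $\Delta U=dE/dy$, which means that $\nu=\nu_\off$ on the image of $\calR$.

Now let $\kappa_k=c_k\delta_{\gamma_k}$ for both $k$. By Proposition~\ref{p:conv} we may compute $\nu$ with scalar $\Gamma_k=\gamma_k$. Put $\gamma_\pm=(\gamma_1\pm\gamma_2)/2$. Each singular value $s$ of $Y$ gives two eigenvalues $i\gamma_+\pm(s^2-\gamma_-^2)^{1/2}$ of $T$. By the Marchenko--Pastur law, the singular values, each with weight $1/N$, have limiting density $D(s)/\pi s$, where
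\[
D(s)=\bigl(4c_1s^2-(s^2+c_1-c_2)^2\bigr)_+^{1/2}.
\]
So off the axis, $\nu$ lives on the line $\Im z=\gamma_+$. Its density there is $|x|D(s)/\pi s^2$, where $s^2=x^2+\gamma_-^2$.

On the other hand, $v_k^2=(c_k-(E-\gamma_k)^2/4)_+$, and $h=\gamma_+$ where $v_1v_2>0$. Put $w=(E-\gamma_1)/2$. By Heron's formula, $(x,E)\in\calR$ if and only if
\[
4x^2(c_1-w^2)>(s^2+c_1-c_2+2\gamma_-w)^2 .
\]
For fixed $x\ne0$ this defines an interval of values of $E$ of length $2|x|D(s)/s^2$. Hence $\nu_\off$ has the same density on the same line.
\end{proof}

\section{Inertia}\label{s:inertia}

In this section $\Psi$ refers to Model II. Let $NF_N(y)$ be the number of negative eigenvalues of $A(y)$ plus half the dimension of its kernel. Put $F(y)=\varrho_y((-\infty,0))$, and call $y$ \emph{regular} if $\varrho_y(\{0\})=0$. At a regular point, $F_N(y)\to F(y)$ in probability. Also $F$ is continuous at such a point, since $\|A(y)-A(\tilde y)\|=|y-\tilde y|$.

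\begin{lemma}\label{l:inertia}
\begin{enumerate}[$(i)$]
\item If $y_0\le\dots\le y_p$, then
\[
\sum_{j=1}^p|F_N(y_j)-F_N(y_{j-1})|\le\nu_N(i[y_0,y_p]).
\]
\item Almost every $y$ is regular.
\item Let $Z\to(y,-y)$ with $\Im Z_1,\Im Z_2>0$. If $y$ is not regular, then $\Re\Psi(Z)\to-\infty$. If $y$ is regular, then $\Im\Psi(Z)\to\pi F(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ By~\eqref{eq:pencil}, $F_N$ is locally constant except at the finitely many $y$ for which $iy$ is an eigenvalue of $T$. At such a point each one-sided limit differs from $F_N(y)$ by at most $\frac1{2N}\dim\ker(T-iy)$.

$(ii)$ If $y$ is not regular, then $U_N(iy)=N^{-1}\log|\det A(y)|\to-\infty$ in probability. But the negative part of $U_N(iy)=\int\log|iy-w|\,d\nu_N(w)$ has integral over $y\in\bbR$ at most $\int_{-1}^1\log(1/|y|)\,dy=2$. Now apply Fatou's lemma.

$(iii)$ Write $\calL(Z)=A+P$, where $A=A(y)$, $\Im P>0$, and $\eps=\|P\|<\frac14$. The singular values of $A+P$ exceed those of $A$ by at most $\eps$. So $\Re\Psi(Z)\le\int\log(|t|+\eps)\,d\varrho_y(t)$, which proves the first claim.

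If $\Im B>0$, a Hermitian perturbation of rank one changes $\Im\Tr\log B$ by at most $\pi$. Indeed, as the real parameter $s$ varies, $\det(B+svv^*)/\det B=1+s\,v^*B^{-1}v$ moves along a line that misses the origin. Obtain $A'$ from $A$ by moving the eigenvalues in $[-\sqrt\eps,\sqrt\eps]$ to $\sqrt\eps$, and let $r$ be their number. Then $\Im\Tr\log(A+P)$ and $\Im\Tr\log(A'+P)$ differ by at most $\pi r$.

Next, $|\frac d{ds}\Tr\log(A'+sP)|\le2N\sqrt\eps$ for $0<s\le1$. As $s\downarrow0$, the quantity $\frac1\pi\Im\Tr\log(A'+sP)$ tends to the number of negative eigenvalues of $A'$. Letting $N\to\infty$, we obtain
\[
|\Im\Psi(Z)-\pi F(y)|\le2\pi\varrho_y([-\sqrt\eps,\sqrt\eps])+2\sqrt\eps ,
\]
which proves the second claim.
\end{proof}

\begin{proposition}\label{p:crossing}
If $f_1(E)=f_2(E)$, then $h(E)$ is regular and
\[
F(h(E))=\sigma_1((E,\infty))+\sigma_2((-\infty,E]).
\]
\end{proposition}

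\begin{proof}
Let $v=v_1=v_2\ge0$. For $\delta>0$ put $\omega_k^\delta=\omega_k(E)+i\delta$, so that $J_k(\omega_k^\delta)<1$. The Dyson equation of Model II holds with
\[
\Omega_1=\omega_1^\delta,\quad\Omega_2=-\overline{\omega_2^\delta},\quad G_1=g_1(\omega_1^\delta),\quad G_2=-\overline{g_2(\omega_2^\delta)},\quad Z_k^\delta=\Omega_k+G_{k'} .
\]
Because $v_1=v_2$, we have $\Im Z_k^\delta=(v+\delta)(1-J_{k'}(\omega_{k'}^\delta))>0$, and $Z^\delta\to(h(E),-h(E))$ as $\delta\downarrow0$. By~\eqref{eq:Psi},
\[
\Psi(Z^\delta)=\int\log(\omega_1^\delta-\gamma)\,d\kappa_1+i\pi c_2+\overline{\int\log(\omega_2^\delta-\gamma)\,d\kappa_2}-g_1(\omega_1^\delta)\overline{g_2(\omega_2^\delta)} .
\]
By Lemma~\ref{l:free}$(ii)$ this has a finite limit, so $h(E)$ is regular by Lemma~\ref{l:inertia}$(iii)$. By~\eqref{eq:freelog}, the imaginary part of the limit is
\[
\bigl(\pi\sigma_1((E,\infty))+a_1v\bigr)+\pi c_2-\bigl(\pi\sigma_2((E,\infty))+a_2v\bigr)-(a_1-a_2)v .
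\]
The terms containing $v$ cancel, and Lemma~\ref{l:inertia}$(iii)$ completes the proof.
\end{proof}

\section{Eigenvalues for perturbations of arbitrary rank}\label{s:main}

\begin{theorem}\label{th:main}
Let $T$ be as in~\eqref{eq:T} and assume {\rm(A1)--(A3)}. The following limits hold in probability.
\begin{enumerate}[$(i)$]
\item The number of purely imaginary eigenvalues satisfies
\[
\frac{L_N}N\to\tau=\int_\bbR|f_1(E)-f_2(E)|\,dE .
\]
\item The restriction of $\nu_N$ to $\bbC\setminus i\bbR$ converges weakly to $\nu_\off$, the image of $\frac1{2\pi}dx\,dE$ on the region~\eqref{eq:region} under $(x,E)\mapsto x+ih(E)$.
\item The restriction of $\nu_N$ to $i\bbR$, viewed as a measure in $y=\Im z$, converges weakly to the total variation measure $|\chi|$ of the finite signed measure
\[
\chi=\lim_{\eta\downarrow0}\frac1\pi\Im(G_1-G_2)\,dy .
\]
The limit is in the sense of distributions, and $(G_1,G_2)$ is the unique solution with $\Im G_k\le0$ of
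\[
G_1=\int\frac{d\kappa_1(\gamma)}{y-\gamma+i\eta-G_2},\qquad G_2=\int\frac{d\kappa_2(\gamma)}{\gamma-y+i\eta-G_1}.
\]
\end{enumerate}
\end{theorem}

\begin{remarks}
1. Always $\tau\ge|c_1-c_2|$, with equality exactly when $f_1-f_2$ does not change sign. Since $\sigma_k$ determines $\kappa_k$, we have $\tau=0$ if and only if $\kappa_1=\kappa_2$. Unless both $\kappa_k$ are point masses, $\nu_\off$ has the density $1/(2\pi h'(E))$ on the image of $\calR$, and this depends only on $\Im z$.

2. For $\Gamma_2=0$ we have $\det(z-T)=z^{n-m}\det(z^2-iz\Gamma_1-YY^*)$. So the proportion of real exponents among the $2m$ characteristic exponents of~\eqref{eq:osc} converges to
\[
\frac1{c_1}\int\Bigl(f_1(E)-\frac1{2\pi}\sqrt{(4c_2-E^2)_+}\Bigr)_+dE .
\]

3. By conditioning, the $\Gamma_k$ may be random and independent of $X$, provided (A3) holds almost surely. For example, let $W$ be an $N\times N$ GOE or GUE matrix with off-diagonal variance $1/N$, with diagonal blocks $\Gamma_1,-\Gamma_2$ and upper right block $Y$. Then $W\diag(I_m,-I_n)$ is similar to $-iT$. Here $f_k(E)=\frac1{4\pi}\sqrt{(8c_k-E^2)_+}$, and $h(E)=E/2$ on $\calR$. So $\tau=|c_1-c_2|$ and the non-real eigenvalues have constant density $1/\pi$, as predicted for the GUE in~\cite{FR}.

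4. The theorem determines $L_N$ only up to $o(N)$. For perturbations of rank $o(N)$ it gives no more than $L_N=|m-n|+o(N)$. Quaternionic entries are not treated here.
\end{remarks}

\begin{proof}
$(i)$ Let $E_0<\dots<E_p$ be points at which $f_1=f_2$. The points $y_j=h(E_j)$ are in nondecreasing order by Lemma~\ref{l:free}. By Proposition~\ref{p:crossing} they are regular, and
\begin{equation}\label{eq:variation}
\sum_{j=1}^p|F(y_j)-F(y_{j-1})|=\sum_{j=1}^p\Bigl|\int_{E_{j-1}}^{E_j}(f_1-f_2)\,dE\Bigr| .
\end{equation}
The set $\{f_1\ne f_2\}$ is open and bounded, and $f_1-f_2$ has constant sign on each of its components. Taking for the $E_j$ the endpoints of finitely many components, we can make~\eqref{eq:variation} arbitrarily close to $\tau$. By Lemma~\ref{l:inertia}$(i)$, it follows that $\bbP(L_N/N<\tau-\eps)\to0$ for every $\eps>0$.

In the other direction, Proposition~\ref{p:off} and~\eqref{eq:mass} give $\nu(i\bbR)\le\tau$. The axis is closed, so Proposition~\ref{p:conv} gives $\bbP(L_N/N>\tau+\eps)\to0$.

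$(ii)$ Every subsequence has a further subsequence along which $\nu_N\to\nu$ and $L_N/N\to\tau$ almost surely. Along it, any limit point of $\nu_N|_{i\bbR}$ is supported on $i\bbR$, is dominated by $\nu$, and has mass $\tau$. As $\nu(i\bbR)\le\tau$, it equals $\nu_\ax:=\nu|_{i\bbR}$. So the restrictions to $\bbC\setminus i\bbR$ converge to $\nu-\nu_\ax$. This measure dominates $\nu_\off$ and has the same mass $1-\tau$, hence equals $\nu_\off$.

$(iii)$ View $\nu_\ax$ as a measure on $\bbR$. Call $y$ generic if it is regular and not an atom of $\nu_\ax$. Almost every point is generic. By Lemma~\ref{l:inertia}$(i)$,
\[
|F(\tilde y)-F(y)|\le\nu_\ax([y,\tilde y])\qquad\text{for generic }y<\tilde y .
\]
So the distributional derivative $F'$ is a signed measure with $|F'|\le\nu_\ax$, and $F(\tilde y)-F(y)=F'([y,\tilde y])$ for generic $y<\tilde y$. Since $F$ is continuous at regular points, we may approximate the $y_j$ in~\eqref{eq:variation} by generic points. This shows that $|F'|(\bbR)\ge\tau$, and therefore $|F'|=\nu_\ax$.

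Finally, $\frac1\pi\Im\Psi(y+i\eta,-y+i\eta)$ takes values in $[0,1]$. By Lemma~\ref{l:inertia} it converges to $F(y)$ for almost every $y$ as $\eta\downarrow0$. By Proposition~\ref{p:dyson} its derivative in $y$ is $\frac1\pi\Im(G_1-G_2)$. Thus $F'=\chi$.
\end{proof}

\section{Eigenvalues for perturbations by a projection}\label{s:channels}

We now take the model of~\cite{AK} with $m=n$ and replace its rank one perturbation by $r$ equal ones. In scattering terms there are $r$ equivalent channels. It is convenient here to normalize $X$ by $n^{-1/2}$.

\begin{theorem}\label{th:channels}
Let $X$ be an $n\times n$ matrix satisfying {\rm(A1)}. Let $P$ be a deterministic orthogonal projection of rank $r$, real in the real case, with $r/n\to\eps\in(0,1)$. Fix $l>0$, and let $L$ be the number of purely imaginary eigenvalues of
\[
\begin{pmatrix}ilP&n^{-1/2}X\\n^{-1/2}X^*&0\end{pmatrix}.
\]
\begin{enumerate}[$(i)$]
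\item If $4(l-1)^3\ge27\eps l$, then $L/r\to2$ in probability.
\item If $4(l-1)^3<27\eps l$, let $q$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:cubic}
l^2q(1-q)(2-q)=2(q-\eps).
\end{equation}
Put $\theta=\arccos\bigl(l(1-\frac34q)\bigr)$ and $\omega=e^{i\theta}+\frac12lq$. Then, in probability,
\begin{equation}\label{eq:channels}
\frac Lr\to\frac2{\pi\eps}\Bigl((1-\eps)\arg\omega+\eps\arg(\omega-l)-\theta+\frac{lq}2\sin\theta\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remarks}
1. Let $\eps\to0$ after $n\to\infty$. For $l>1$ we are eventually in case $(i)$, and the limit is $2$. For $l<1$ we have $q=\eps/(1-l^2)+O(\eps^2)$ and $\arg\omega-\theta=-\frac12lq\sin\theta+O(\eps^2)$. So~\eqref{eq:channels} tends to $\frac2\pi\arcsin l$. In this iterated limit the number of overdamped modes per channel jumps from $1$ to $2$ at $l=1$.

2. The critical coupling satisfies $l-1\sim3(\eps/4)^{1/3}$. Formally setting $\eps=1/n$ gives the scale $n^{-1/3}$ on which the outlier emerges for rank one perturbations of Wigner matrices~\cite{DE,FKP}.
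\end{remarks}

\begin{proof}
The relations of Section~\ref{s:free} are preserved when lengths are multiplied by $\sqrt2$ and masses by $2$. So Theorem~\ref{th:main} gives $L/n\to\int|f_1-f_2|$, computed with $c_1=c_2=1$ and
\[
\kappa_1=(1-\eps)\delta_0+\eps\delta_l,\qquad\kappa_2=\delta_0 .
\]
This integral is the total variation of $\Phi(E)=\sigma_1((E,\infty))-\sigma_2((E,\infty))$. Adding $lP$ to a Wigner matrix is a positive perturbation of rank $r$, so $0\le\Phi\le\eps$. As $\sigma_2$ is the semicircle law on $[-2,2]$, the function $\Phi$ vanishes on $(-\infty,-2]$. It is nonincreasing on $[2,\infty)$, with limit zero.

We look for the zeros of $\Phi'=f_2-f_1$ in $(-2,2)$. At such a zero $E=2\cos\theta$ we have $\omega_2=e^{i\theta}$ and $\omega_1=u+i\sin\theta$. Put $q=\eps/|\omega_1-l|^2$. The condition $J_1(\omega_1)=1$ says that $0<q<1$ and $|\omega_1|^2=(1-\eps)/(1-q)$. The condition $\omega_1+g_1(\omega_1)=E$ then says that $u=\cos\theta+\frac12lq$. With this value of $u$, the formulas for $|\omega_1|^2$ and $|\omega_1-l|^2$ are equivalent to
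\[
l\cos\theta+\frac{l^2q}4=\frac{q-\eps}{q(1-q)}=2l\cos\theta+l^2q-l^2 .
\]
These are in turn equivalent to $\cos\theta=l(1-\frac34q)$ together with~\eqref{eq:cubic}. All the steps are reversible.

Let $\varphi(q)$ be the left-hand side of~\eqref{eq:cubic} minus the right-hand side. It is concave on $[0,1]$ with $\varphi(0)>0>\varphi(1)$, so it has a unique root $q\in(0,1)$. Hence $\Phi'$ has at most one zero in $(-2,2)$, and it has one exactly when $q>q_*:=\frac{4(l-1)}{3l}$. This always holds for $l\le1$ and never for $l\ge4$. For $1<l<4$ it holds exactly when
\[
0<\varphi(q_*)=2\eps-\frac{8(l-1)^3}{27l}.
\]
In all cases, a zero exists if and only if $4(l-1)^3<27\eps l$.

$(i)$ Here $\Phi'$ has no zero in $(-2,2)$. As $\Phi(-2)=0$ and $\Phi\ge0$, it is positive there. So the total variation is $2\Phi(2)$, and $f_1(2)=0$. Thus $u=\omega_1(2)$ is real, and~\eqref{eq:freelog} gives $\Phi(2)=\kappa_1((u,\infty))$. This number lies in $(0,\eps]$, which forces $\Phi(2)=\eps$ and $0<u<l$.

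$(ii)$ Let $E_*=2\cos\theta$ be the zero. As before, $\Phi'>0$ on $(-2,E_*)$. Suppose that $\Phi'>0$ also on $(E_*,2)$. The argument in $(i)$ then gives $u\in(0,l)$ with $J_1(u)\le1$ and
\[
0=u+g_1(u)-2=\frac{(u-1)^2(l-u)-\eps l}{u(l-u)} .
\]
For $1\le u<l$ the numerator is at most $\frac4{27}(l-1)^3-\eps l<0$, so $u<1$. There the numerator has negative derivative. This gives $1-J_1(u)=1+g_1'(u)<0$, a contradiction.

So $\Phi'<0$ on $(E_*,2)$, and the total variation is $2\Phi(E_*)$. At $E_*$ we have $\omega_1=\omega$ and $a_1-a_2=-\frac12lq$. The imaginary part of~\eqref{eq:freelog} now shows that $\pi\Phi(E_*)$ equals the expression in parentheses in~\eqref{eq:channels}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADSV} G.~Akemann, P.~H.~Damgaard, K.~Splittorff, and J.~J.~M.~Verbaarschot, \emph{Spectrum of the Wilson Dirac operator at finite lattice spacings}, Phys. Rev. D \textbf{83} (2011), 085014.

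\bibitem{AK} G.~Alpan and R.~Kozhan, \emph{Hermitian and non-Hermitian perturbations of chiral Gaussian $\beta$-ensembles}, arXiv:2109.13982.

\bibitem{BS} Z.~D.~Bai and J.~W.~Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{Bia} P.~Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. \textbf{46} (1997), 705--718.

\bibitem{BC} C.~Bordenave and D.~Chafa\"{\i}, \emph{Around the circular law}, Probab. Surv. \textbf{9} (2012), 1--89.

\bibitem{BH} A.~Bose and W.~Hachem, \emph{Smallest singular value and limit eigenvalue distribution of a class of non-Hermitian random matrices with statistical application}, arXiv:1812.07237.

\bibitem{CTV} K.~P.~Costello, T.~Tao, and V.~Vu, \emph{Random symmetric matrices are almost surely nonsingular}, Duke Math. J. \textbf{135} (2006), 395--413.

\bibitem{DE} G.~Dubach and L.~Erd\H{o}s, \emph{Dynamics of a rank-one perturbation of a Hermitian matrix}, Electron. Commun. Probab. \textbf{28} (2023).

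\bibitem{EH} C.~J.~Earle and R.~S.~Hamilton, \emph{A fixed point theorem for holomorphic mappings}, Global Analysis, Proc. Sympos. Pure Math. XVI, Amer. Math. Soc., 1970, 61--65.

\bibitem{FR} J.~Feinberg and R.~Riser, \emph{Pseudo-Hermitian random matrix models: general formalism}, arXiv:2109.09221.

\bibitem{FKP} Y.~V.~Fyodorov, B.~A.~Khoruzhenko, and M.~Poplavskyi, \emph{Extreme eigenvalues and the emerging outlier in rank-one non-Hermitian deformations of the Gaussian Unitary Ensemble}, arXiv:2211.00180.

\bibitem{FS} Y.~V.~Fyodorov and D.~V.~Savin, \emph{Random matrix theory for chaotic wave scattering and transport}, arXiv:2606.10957.

\bibitem{GLR} I.~Gohberg, P.~Lancaster, and L.~Rodman, \emph{Indefinite Linear Algebra and Applications}, Birkh\"auser, 2005.

\bibitem{HILSS} F.~Haake, F.~Izrailev, N.~Lehmann, D.~Saher, and H.-J.~Sommers, \emph{Statistics of complex levels of random matrices for decaying systems}, Z. Phys. B \textbf{88} (1992), 359--370.

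\bibitem{HH} B.~C.~Hall and C.-W.~Ho, \emph{The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element}, arXiv:2006.07168.

\bibitem{HRS} J.~W.~Helton, R.~Rashidi Far, and R.~Speicher, \emph{Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints}, Int. Math. Res. Not. IMRN (2007), rnm086.

\bibitem{JN} A.~Jarosz and M.~A.~Nowak, \emph{Random Hermitian versus random non-Hermitian operators---unexpected links}, J. Phys. A \textbf{39} (2006), 10107--10122.

\bibitem{KKP} A.~M.~Khorunzhy, B.~A.~Khoruzhenko, and L.~A.~Pastur, \emph{Asymptotic properties of large random matrices with independent entries}, J. Math. Phys. \textbf{37} (1996), 5033--5060.

\bibitem{Rog} B.~A.~Rogozin, \emph{An estimate for concentration functions}, Theory Probab. Appl. \textbf{6} (1961), 94--97.

\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{The Littlewood--Offord problem and invertibility of random matrices}, Adv. Math. \textbf{218} (2008), 600--633.

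\bibitem{Ver} R.~Vershynin, \emph{Invertibility of symmetric random matrices}, Random Structures Algorithms \textbf{44} (2014), 135--182.

\bibitem{Woj} M.~Wojtylak, \emph{On a class of $H$-selfadjoint random matrices with one eigenvalue of nonpositive type}, arXiv:1206.5739.

\end{thebibliography}

\end{document}
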